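\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}

\title{Regret between Stochastic and Adversarial Losses:\\ A Short Proof via One Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sachs, Hadiji, van Erven and Guzm\'an showed that, when the expected losses are smooth, the regret of adaptive optimistic follow-the-regularised-leader is governed by the variance of the gradients and the variation of their means. We give a short proof of their theorem that uses no outside regret bound or summation lemma. It cuts the run at the round where the step size crosses one fixed level. The costs before the cut telescope, and after it the analysis for a constant step size applies, so the recursion defining the step size need not be solved. The algorithm and assumptions are unchanged, and every term of our bound is at most the corresponding term of theirs.
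\end{abstract}

\section{Introduction}

Online convex optimization is usually analysed either for i.i.d.\ losses or for losses picked by an adversary. Sachs et al.~\cite{SHEG22} cover both cases, and those in between, by letting the adversary pick a distribution in each round. Their main result \cite[Theorem~5]{SHEG22} concerns optimistic follow-the-regularised-leader (OFTRL) with an adaptive step size and a parameter $\nu>0$. It states that
\begin{equation}\label{eq:source}
\E[R_T(u)]\le D\big(6\bar\sigma_T+3\sqrt2\,\bar\Sigma_T\big)\sqrt T+\frac{3\sqrt2}{2}DG+\nu+\frac{4D^2G^2+9L^2D^4}{\nu}.
\end{equation}
Here $\bar\sigma_T$ measures the noise in the gradients and $\bar\Sigma_T$ the drift of their means. The constants $D$, $G$ and $L$ bound the domain, the gradients and the smoothness.

The proof in \cite{SHEG22} starts from a general OFTRL theorem, quoted from \cite{Ora19}. It then solves the step-size recursion by squaring a sum, solving a quadratic inequality and bounding a fourth-order remainder. This produces a square root in which noise, drift and the movement of the iterates are mixed. The root is split into four parts, the movement is removed by maximising a quadratic, and Jensen's inequality is applied to the remaining roots.

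\paragraph{Main Contribution.}
We show that one case distinction replaces this detour through the square root. Fix a level $\theta$, used only in the analysis, and follow the non-decreasing quantity $A_t=D^2/\eta_t$, where $\eta_t$ is the step size.
\begin{itemize}
\item Each round costs at most $\frac54$ of the increase of $A_t$. So the rounds before $A_t$ crosses $\theta$ cost at most $\frac54\theta$ in total.
\item The crossing round is bounded trivially.
\item In later rounds $A_t$ may be replaced by the constant $\theta$, and the movement terms telescope.
\end{itemize}
The resulting bound is linear in a sum of squared errors, so we can take expectations directly. We also derive the OFTRL inequality that we need, from one expansion of a quadratic. The whole proof takes about a page. It gives smaller constants than \eqref{eq:source}, and it replaces $L^2D^4/\nu$ by $\min\{LD^2,L^2D^4/\nu\}$.

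\subsection{Related work}

The OFTRL inequality in Step~1 of our proof is standard \cite{RS13,JGS17,Ora19}, as is the device of treating the comparator as a last iterate. Cancelling the movement of the iterates against a negative quadratic term goes back to Nemirovski~\cite{Nem04} and, for regret, to Chiang et al.~\cite{Chi12}. It is also central to \cite{SHEG22}.

Thresholds on adaptive step sizes are known too. Kavis et al.~\cite{KLBC19} cut the run when the step size reaches order $1/L$, and Zhao et al.~\cite{ZYLZ25} use this for gradient-variation regret under the name \emph{virtual clipping}. There the cut is used in addition to a square-root summation lemma. Closest to our argument is that of Rodomanov, Jiang and Stich~\cite{RJS24}, who study stochastic minimisation of a fixed objective. They compare adaptive step sizes with a free constant level, which is optimised after taking expectations. Our contribution is the observation that, for OFTRL with drifting distributions, one such level handles the step-size recursion, the cancellation and the first round together, within the constants of \eqref{eq:source}.

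The model of \cite{SHEG22} has been studied further. Its authors treat optimistic mirror descent and dynamic regret in \cite{SHEG23}. Chen et al.~\cite{Chen24} obtain the same rate for mirror descent, with a square-root step size that uses $G$ and $L$, and they weaken the convexity assumption for both algorithms. There are also short reductions from optimistic bounds to gradient-variation bounds. That of Zhao et al.~\cite{ZJCZ26}, building on \cite{YZZ24}, needs smoothness beyond the domain and does not bound the linearised regret in \eqref{eq:source}. That of Yu and Zhao~\cite{YZ26} changes the gradients given to the algorithm. Both take a square-root regret bound as input, so they presuppose the step that we remove.

\paragraph{Outline}
Section~\ref{sec:setting} fixes the model and Section~\ref{sec:main} states the bound. Section~\ref{sec:impl} reads off the theorem of \cite{SHEG22}, and Section~\ref{sec:concl} concludes. The complete proof is in Appendix~\ref{app:proof}.

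\section{Setting}\label{sec:setting}

Let $\cX\subset\mathbb R^d$ be nonempty, compact and convex, and let $\|\cdot\|$ be the Euclidean norm. Let $D>0$ satisfy $\|x-y\|\le D$ and $\|x\|\le D$ for all $x,y\in\cX$. For example, $D$ may be the diameter of a domain containing the origin.

\subsection{Stochastically Extended Adversarial Model}

In round $t$ the learner plays $x_t\in\cX$, and the adversary, who knows the history, selects a distribution $\cD_t$. Let $\cG_t$ be the $\sigma$-algebra of everything up to this point. A sample $\xi_t$ is then drawn with conditional law $\cD_t$ given $\cG_t$. The learner pays $f(x_t,\xi_t)$ and sees $g_t=\nabla f(x_t,\xi_t)$. Put
\[
\nabla F^t(x)=\E_{\xi\sim\cD_t}[\nabla f(x,\xi)],\qquad
\sigma_t^2=\sup_{x\in\cX}\E_{\xi\sim\cD_t}\|\nabla f(x,\xi)-\nabla F^t(x)\|^2 .
\]
The average stochastic variance and the average adversarial variation are
\[
\bar\sigma_T^2=\frac1T\,\E\sum_{t=1}^T\sigma_t^2,\qquad
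\bar\Sigma_T^2=\frac1T\,\E\sum_{t=2}^T\sup_{x\in\cX}\|\nabla F^t(x)-\nabla F^{t-1}(x)\|^2 .
\]
The second sum starts at $t=2$, so our bounds hold under any convention for a term with $t=1$. As in \cite{SHEG22}, we bound the linearised regret
\[
R_T(u)=\sum_{t=1}^T\langle g_t,x_t-u\rangle,\qquad u\in\cX,
\]
with $R_0=0$. For convex losses it is at least $\sum_{t=1}^T\big(f(x_t,\xi_t)-f(u,\xi_t)\big)$.

\subsection{Assumptions}

\begin{itemize}
\item[\textbf{(A1)}] Almost surely, $f(\cdot,\xi_t)$ is convex and its gradients have norm at most $G$, where $G>0$.
\item[\textbf{(A2)}] Each $\nabla F^t$ is $L$-Lipschitz on $\cX$.
\end{itemize}
The finite-variance assumption (A3) of \cite{SHEG22} follows from (A1).

\section{Algorithm and Regret Bounds}\label{sec:main}

The algorithm is that of \cite{SHEG22}. With $g_0=0$, it plays
\begin{equation}\label{eq:algo}
x_t=\argmin_{x\in\cX}\Big\{\Big\langle x,\;g_{t-1}+\sum_{s=1}^{t-1}g_s\Big\rangle+\frac{\|x\|^2}{\eta_t}\Big\},
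\qquad
\eta_t=\frac{D^2}{\nu+\sum_{s=1}^{t-1}\eta_s\|g_s-g_{s-1}\|^2}.
\end{equation}

\begin{theorem}\label{thm:main}
Under \textup{(A1)} and \textup{(A2)}, for every $\nu>0$, algorithm \eqref{eq:algo} satisfies
\begin{equation}\label{eq:main}
\E\Big[\max_{u\in\cX}R_T(u)\Big]\le
4D\big(\sqrt2\,\bar\sigma_T+\bar\Sigma_T\big)\sqrt T+2DG+\nu+\frac{4D^2G^2}{\nu}
+7\min\Big\{LD^2,\frac{L^2D^4}{\nu}\Big\}.
\end{equation}
Under \textup{(A1)} alone, the choice $\nu=2DG$ gives the deterministic bound $R_T(u)\le4DG\sqrt{T+1}$ for all $u\in\cX$.
\end{theorem}

The proof is in Appendix~\ref{app:proof}. Its one real choice is the level $\theta$. A level of order $LD^2$ would be enough to cancel the movement terms. Raising it by a multiple of $D(\bar\sigma_T+\bar\Sigma_T)\sqrt T$ costs no more than the bound we want, and it removes the need to know how the step size decays after the crossing.

\section{Implications}\label{sec:impl}

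\subsection{Recovering the Theorem of Sachs et al.}

\begin{corollary}[{\cite[Theorem~5]{SHEG22}}]
Under \textup{(A1)} and \textup{(A2)}, the bound \eqref{eq:source} holds for every $\nu>0$, and $\nu=LD^2+DG$ gives
\[
\E[R_T(u)]=O\big(D(\bar\sigma_T+\bar\Sigma_T)\sqrt T+DG+LD^2\big).
\]
Under \textup{(A1)} alone, $\nu=2DG$ gives $R_T(u)\le3\sqrt2\,DG\sqrt T+4DG$.
\end{corollary}

Indeed, \eqref{eq:main} implies \eqref{eq:source} term by term, since $4\sqrt2\le6$, $4\le3\sqrt2$, $2\le3\sqrt2/2$ and $7\le9$. For $\nu=LD^2+DG$, the last four terms of \eqref{eq:main} sum to at most $7DG+8LD^2$. The last claim follows from $\sqrt{T+1}\le\sqrt T+1$.

\begin{remark}\upshape
Two points in the statement of \cite{SHEG22} need interpretation. The condition $\|x\|\le D$ is used there implicitly. Also, the tuning is printed as $\nu=LD^2+DG^2$, which we read as $LD^2+DG$. One example shows that neither change can be omitted. Take $\cX=[c,c+D]$ with $c\ge0$ and $f(x,\xi)=-Gx$, so that $L=\bar\sigma_T=\bar\Sigma_T=0$. Then $x_t\le\max\{c,\,tGD^2/(2\nu)\}$, and so for large $T$
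\[
R_T(c+D)\ge\frac{DG}{2}\Big\lfloor\frac{\nu(2c+D)}{GD^2}\Big\rfloor .
\]
This is unbounded in $c$. For $c=0$ and $\nu=DG^2$, it is not $O(DG)$ as $G\to\infty$.

We also note that the calculation in \cite{SHEG22} drops a factor $3/2$ in front of $4D^2G^2/\nu$. Theorem~\ref{thm:main} confirms the constant $4$ as stated.
\end{remark}

\subsection{Unknown Smoothness}

Sachs et al.\ observe that tuning $\nu$ with a guess $L_0$ for $L$ costs order $(L_0+L^2/L_0)D^2$ in \eqref{eq:source}, and they ask whether this is necessary. By \eqref{eq:main}, their algorithm pays only order $(L_0+L)D^2$. In particular, $\nu=2DG$ gives both the deterministic bound and
\[
\E[R_T(u)]\le4D\big(\sqrt2\,\bar\sigma_T+\bar\Sigma_T\big)\sqrt T+6DG+7LD^2 .
\]
Adaptation to an unknown $L$ is already known for other algorithms \cite{ZYLZ25,ZJCZ26}. Here it follows for \eqref{eq:algo} with no extra argument.

\section{Conclusion and future work}\label{sec:concl}

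Comparing the adaptive step size with one constant level is enough to prove the main theorem of \cite{SHEG22}. Their lower bounds and their result for strongly convex losses are separate statements, which we have not revisited. It would be interesting to know whether a similar cut shortens the analysis of the ensemble methods used for dynamic regret in this model.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

Fix $u\in\cX$. Since $R_T(u)$ does not involve $x_{T+1}$, we may redefine $x_{T+1}=u$. Write
\[
A_t=\frac{D^2}{\eta_t},\qquad a_t=D\|g_t-g_{t-1}\|\le2DG,\qquad d_t=\frac{\|x_{t+1}-x_t\|}{D}\le1,\qquad \ell=LD^2 .
\]
The step-size rule becomes $A_1=\nu$ and $A_{t+1}=A_t+a_t^2/A_t$.

\paragraph{Step 1: the cost of a round.}
Let $P_t=R_{t-1}(x_t)-\|x_t\|^2/\eta_t$. For $t\le T$, the quadratic
\[
\Phi_t(y)=R_{t-1}(y)+\langle g_{t-1},x_t-y\rangle-\|y\|^2/\eta_t
\]
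is a constant minus the objective in \eqref{eq:algo}. So $x_t$ maximises it over $\cX$, with value $P_t$. The linear term of its expansion at $x_t$ is therefore nonpositive on $\cX$, which gives $\Phi_t(x_{t+1})\le P_t-A_td_t^2$. As $\eta_{t+1}\le\eta_t$,
\[
P_{t+1}\le\Phi_t(x_{t+1})+\langle g_t-g_{t-1},x_t-x_{t+1}\rangle\le P_t+a_td_t-A_td_t^2 .
\]
Sum over $t$, and use $P_1\le0$ and $R_T(u)\le P_{T+1}+A_{T+1}$, to get
\begin{equation}\label{eq:cost}
R_T(u)\le\nu+\sum_{t=1}^Tr_t,\qquad\text{where}\quad r_t=\frac{a_t^2}{A_t}+a_td_t-A_td_t^2 .
\end{equation}
The AM--GM inequality, applied to $a_td_t$ in two ways, gives
\begin{equation}\label{eq:two}
r_t\le\frac{5a_t^2}{4A_t}=\frac54(A_{t+1}-A_t)
\qquad\text{and}\qquad
r_t\le\frac{3a_t^2}{2A_t}-\frac{A_t}{2}d_t^2 .
\end{equation}

\paragraph{Step 2: noise and drift.}
Let $\eps_t=g_t-\nabla F^t(x_t)$. For $2\le t\le T$, let $\Delta_t=\nabla F^t(x_{t-1})-\nabla F^{t-1}(x_{t-1})$, so that
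\[
g_t-g_{t-1}=(\eps_t-\eps_{t-1}+\Delta_t)+\big(\nabla F^t(x_t)-\nabla F^t(x_{t-1})\big).
\]
With $n_t=D\|\eps_t-\eps_{t-1}+\Delta_t\|$, assumption (A2) gives $a_t\le n_t+\ell d_{t-1}$.

Given $\cG_t$, the vector $\eps_{t-1}$ is fixed, while $\eps_t$ has mean zero and second moment at most $\sigma_t^2$. Hence $\E\sum_{t=2}^T\|\eps_t-\eps_{t-1}\|^2\le2T\bar\sigma_T^2$. Also $\E\sum_{t=2}^T\|\Delta_t\|^2\le T\bar\Sigma_T^2$ by definition. The triangle inequality for the norm $(\E\sum_t\|\cdot\|^2)^{1/2}$ now gives
\begin{equation}\label{eq:noise}
\E\sum_{t=2}^Tn_t^2\le W^2,\qquad\text{where}\quad W=D\big(\sqrt2\,\bar\sigma_T+\bar\Sigma_T\big)\sqrt T .
\end{equation}

\paragraph{Step 3: the cut.}
Let $K=\min\{\ell,\ell^2/\nu\}$, and take the deterministic level
\[
\theta=\nu+2W+3K .
\]
Then $\theta\ge3\ell$: this is clear if $K=\ell$, and otherwise $\nu+3\ell^2/\nu\ge2\sqrt3\,\ell$. Let $\tau$ be the last round in $\{1,\dots,T\}$ with $A_\tau\le\theta$. It exists because $A_1=\nu$.
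\begin{itemize}
\item \emph{Before $\tau$.} The first bound in \eqref{eq:two} telescopes to $\sum_{t<\tau}r_t\le\frac54(A_\tau-\nu)\le\frac54(\theta-\nu)$.
\item \emph{At $\tau$.} From $A_\tau\ge\nu$, $a_\tau\le2DG$ and $d_\tau\le1$, we get $r_\tau\le4D^2G^2/\nu+2DG$.
\item \emph{After $\tau$.} Here $t\ge2$ and $A_t>\theta$. Use the second bound in \eqref{eq:two}, then $a_t^2\le2n_t^2+2\ell^2d_{t-1}^2$ and $\theta^2\ge6\ell^2$:
\[
r_t\le\frac{3a_t^2}{2\theta}-\frac\theta2d_t^2\le\frac3\theta\Big(n_t^2+\ell^2\big(d_{t-1}^2-d_t^2\big)\Big).
\]
The differences $d_{t-1}^2-d_t^2$ sum to at most $d_\tau^2\le1$.
\end{itemize}
Inserting the three parts into \eqref{eq:cost} yields
\[
R_T(u)\le\nu+\frac{4D^2G^2}{\nu}+2DG+\frac54(\theta-\nu)+\frac3\theta\Big(\ell^2+\sum_{t=2}^Tn_t^2\Big).
\]
The right side depends on neither $u$ nor $\tau$. Since $\theta\ge\max\{2W,\ell,\nu\}$, we have $W^2/\theta\le W/2$ and $\ell^2/\theta\le K$. So by \eqref{eq:noise}, the last two terms have total expectation at most
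\[
\tfrac54(2W+3K)+3K+\tfrac32W\le4W+7K .
\]
This proves \eqref{eq:main}.

\paragraph{The deterministic bound.}
Step~1 did not use (A2), and it gives $R_T(u)\le\frac54A_{T+1}$. If $\nu=2DG$, then $a_t\le\nu$, so $z_t=(A_t/\nu)^2\ge1$ satisfies $z_1=1$ and $z_{t+1}\le z_t+2+1/z_t$. The right side is increasing in $z_t\ge1$, and $2+\frac25\le\frac52$, so $z_t\le\frac52t$ by induction. Therefore
\[
R_T(u)\le\big(\tfrac52\big)^{3/2}DG\sqrt{T+1}\le4DG\sqrt{T+1}. \tag*{$\square$}
\]

\end{document}
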